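# A theorem of agreement for arbitrary outcome sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an outcome sequence is random with respect to two computable prediction strategies, their predictions agree asymptotically. This theorem says nothing about sequences that are random with respect to no computable strategy. We allow an expert to use any oracle, provided it carries almost no information about the outcomes. Every binary sequence turns out to be random for such an expert. Two such experts can disagree on half of all trials. Our main result is that their predictions nevertheless have asymptotically the same empirical distribution, and that their losses over $T$ trials of the Brier game, or of any other smooth game, differ by $O(\sqrt T\ln T)$. This rate is optimal up to the logarithm. The common loss is the derivative of predictive complexity at the log-loss game, and it is additive in the loss function. Predictive complexity itself can exceed it by an amount linear in $T$.

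*Keywords:* Kolmogorov complexity; Predictive complexity; Empirical probability; Theorem of agreement

## 1. Introduction

Does a single sequence of outcomes determine the probabilities with which it should have been forecast? Dawid [5] and Vovk [17] proved uniqueness: two computable forecasters who both fit the data must eventually give almost the same forecasts. Vovk [18] extended this *theorem of agreement* to the Brier game. He also proposed predictive complexity as the measure of how difficult a sequence is to predict in a given game.

The weak point of the theory is existence. Some sequences are fitted by no computable forecaster (see [16, 20] and the discussion of [5]). Dropping computability restores existence, since Levin [12] found a measure for which all sequences are random. But it destroys uniqueness, because it admits the forecaster who knows the outcomes in advance.

We propose to exclude advance knowledge and nothing else. Consider a meteorologist who computes her probability $\gamma_t$ of rain on day $t$ from the past weather $\omega_1,\dots,\omega_{t-1}$ and from a library, which may be infinite and non-computable. We make two demands. No algorithm using her library should predict much better than she does, and the library should not appreciably shorten the description of the actual weather.

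Whatever the weather, such a meteorologist exists (Theorem 3). Now take two of them, with different libraries. The usual proof of agreement averages their forecasts, and so needs both libraries. Together these may reveal much of the future, although neither does alone. Indeed, it can happen that
$$|\gamma_t^{(1)}-\gamma_t^{(2)}|=\tfrac12$$
on half of all days (Theorem 7). We show that, nevertheless, on every sequence,
$$\sum_{t=1}^T(\omega_t-\gamma_t^{(1)})^2-\sum_{t=1}^T(\omega_t-\gamma_t^{(2)})^2=O(\sqrt T\ln T),$$
and, for every continuous $H$,
$$\frac1T\sum_{t=1}^T\bigl(H(\gamma_t^{(1)})-H(\gamma_t^{(2)})\bigr)\to0$$
(Theorem 4 and Corollary 5). Thus a sequence need not determine its probabilities, but it always determines their distribution.

These results rest on a new property of predictive complexity: as a function of the loss function, it is asymptotically differentiable at the log-loss game (Theorem 9). The closest earlier results concern the on-line complexities of the odd and the even bits of a sequence [4]. Following work of Muchnik [15], Bauwens [1, 2] showed that their sum can exceed the complexity of the sequence by a linear term. An approximate decomposition for a modified complexity is announced in [1], and Bauwens and Marchenko [3] proved additivity under space bounds. In our terms, Bauwens splits the log-loss game into two very different games. We show that splitting it into two games at distance $\varepsilon$ costs only $O(\varepsilon^2\ln(1/\varepsilon))$ per trial. Agreement follows because this is $o(\varepsilon)$.

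Sections 3–6 state the results, and Section 7 proves them. We use only basic facts about Kolmogorov complexity [13].

## 2. Main definitions

Outcomes are binary. We write $\square$ for the empty sequence, $x^t$ for the first $t$ elements of $x$, and $y\sqsubseteq x$ if $y$ is a prefix of $x$. Infinite outcome sequences are denoted by $\zeta=\omega_1\omega_2\dots$.

A *prediction strategy* $S$ assigns to every finite $y$ a prediction $S(1|y)=1-S(0|y)\in[0,1]$. It defines the probability measure $S(x)=\prod_tS(x_t|x^{t-1})$. A loss function $\lambda_y(\omega,\gamma)$ may depend on the past $y$, and is *stationary* if it does not. Put
$$\mathrm{Loss}^\lambda_S(x)=\sum_{t=1}^{|x|}\lambda_{x^{t-1}}\bigl(x_t,S(1|x^{t-1})\bigr).$$
The log-loss function is denoted by $\ell$, so that $\mathrm{Loss}^\ell_S(x)=-\ln S(x)$.

A *semimeasure* is a function $\nu\ge0$ with $\nu(\square)\le1$ and $\nu(y)\ge\nu(y0)+\nu(y1)$. Let $M^A$ be Levin's a priori semimeasure relative to an oracle $A\in\{0,1\}^\infty$. It is positive and lower semicomputable uniformly in $A$. It is *universal*: for each program there is $c>0$ such that $M^A\ge c\nu$ whenever that program, with oracle $A$, lower semicomputes a semimeasure $\nu$. Put $K^A=-\ln M^A$, and write $M$ and $K$ when there is no oracle. Up to $O(\ln|x|)$, $K(x)$ is the Kolmogorov complexity of $x$ in natural units.

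**Definition 1.** An *expert* is a pair $(A,S)$, where $S$ is a prediction strategy computable with oracle $A$. Her *deficiency* and her *information* on $x$ are
$$d(x)=-\ln S(x)-K^A(x),\qquad \iota(x)=K(x)-K^A(x).$$
She is *good* for $\zeta$ if $d(\zeta^T)$ and $\iota(\zeta^T)$ are both $o(T)$. She is *ideal* for $\zeta$ if $d(\zeta^T)=O(1)$ and $\iota(\zeta^T)=O(\ln T)$.

Both $d$ and $\iota$ are bounded below. Bounded deficiency means that $\zeta$ is Martin-Löf random with respect to $S$, relative to $A$. In particular, a computable strategy for which $\zeta$ is log-loss random in the sense of [18] is an ideal expert.

**Definition 2.** A loss function is *smooth* if
$$\lambda_y(\omega,\gamma)=H_y(\gamma)+(\omega-\gamma)H_y'(\gamma),\tag{1}$$
where $H_y(\gamma)$ and $H'_y(\gamma)$ are bounded computable functions of $(y,\gamma)$ and the $H_y'$ have a common Lipschitz constant. It is *normalized* if this constant is at most 1 and $|\lambda|\le1$. It is *proper* if every $H_y$ is concave.

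The Brier game corresponds to $H(\gamma)=\gamma(1-\gamma)$. Every smooth loss function can be normalized by a rational factor. Dependence on $y$ lets us count only the trials chosen by a *selection rule*, that is, by a computable function $\sigma:\{0,1\}^*\to\{0,1\}$.

## 3. Existence theorem

**Theorem 3.** *Every $\zeta$ has an ideal expert. Her program, and the constants in the bounds on $d$ and $\iota$, can be chosen independently of $\zeta$.*

This is the easiest of our results. It combines Levin's neutral measure [12] with two known compactness arguments: minimizing over the oracles that represent a measure [6], and the basis theorem for randomness [7].

## 4. Theorem of agreement

The following is our main result. It makes no assumption about the outcomes, or about what the two oracles reveal jointly.

**Theorem 4.** *Let $\lambda$ be smooth, let $|x|=T\ge2$, and let $\ln T\le k\le T$. If two experts $(A_1,S_1)$ and $(A_2,S_2)$ both satisfy $d(x)+\iota(x)\le k$, then*
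$$\bigl|\mathrm{Loss}^\lambda_{S_1}(x)-\mathrm{Loss}^\lambda_{S_2}(x)\bigr|\le C\sqrt{kT\ln(2T/k)},$$
*where $C$ depends only on $\lambda$ and on the experts' programs. In particular, the difference on $\zeta^T$ is $o(T)$ for experts good for $\zeta$, and $O(\sqrt T\ln T)$ for experts ideal for $\zeta$.*

Neither half of the hypothesis suffices alone. An expert whose oracle is $\zeta$ can predict perfectly with bounded deficiency, and an expert with no oracle has no information however badly she predicts.

**Corollary 5.** *Let $\gamma_t^{(1)}$ and $\gamma_t^{(2)}$ be the predictions made on $\zeta$ by two experts good for $\zeta$. For every selection rule $\sigma$ and every continuous $H:[0,1]\to\mathbb R$,*
$$\sum_{t=1}^T\sigma(\zeta^{t-1})\bigl(H(\gamma_t^{(1)})-H(\gamma_t^{(2)})\bigr)=o(T),\tag{2}$$
$$\sum_{t=1}^T\sigma(\zeta^{t-1})\bigl(\ell(\omega_t,\gamma_t^{(1)})-\ell(\omega_t,\gamma_t^{(2)})\bigr)=o(T).\tag{3}$$

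**Remark 6.** Relation (2) also covers games that are not mixable. For example, $H(\gamma)=\min(\gamma,1-\gamma)$ is the least expected loss in the absolute-loss game. All good experts therefore assign asymptotically the same difficulty to $\zeta$ in that game.

## 5. Limits of agreement

Agreement in distribution cannot be strengthened to agreement trial by trial, and the power $\sqrt T$ cannot be lowered.

**Theorem 7.** *Each of the following occurs for some $\zeta$ and two experts ideal for $\zeta$, even with $\iota(\zeta^T)=O(1)$.*

*(a) The trials at which $|\gamma_t^{(1)}-\gamma_t^{(2)}|=\frac12$ have density $\frac12$.*

*(b) In the Brier game,*
$$\limsup_{T\to\infty}\frac{\mathrm{Loss}_{S_1}(\zeta^T)-\mathrm{Loss}_{S_2}(\zeta^T)}{\sqrt{T\ln\ln T}}>0.$$

## 6. Kolmogorov-complexity interpretation

Let $\Lambda$ be a stationary loss function. A *loss superprocess* is a function $N$ with $N(\square)\ge0$ such that
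$$\forall y\ \exists\gamma\ \forall\omega:\quad N(y\omega)\ge N(y)+\Lambda(\omega,\gamma).$$
In a computable mixable game, the upper semicomputable loss superprocesses have a smallest element up to an additive constant [11, 18]. This is the *predictive complexity* $\mathcal K^\Lambda$, and $\mathcal K^\ell=K+O(1)$. We use it for smooth proper loss functions and for small smooth perturbations of $\ell$, all of which are mixable. Negative losses are harmless, since a constant can be added to $\Lambda$.

**Definition 8.** For each finite $x$, fix an expert $(A,S)$ given by Theorem 3 for $x000\dots$. The *intrinsic loss* of $x$ is $\mathcal B^\Lambda(x)=\mathrm{Loss}^\Lambda_S(x)$.

Write $T=|x|$. For smooth $\Lambda$, Theorem 4 shows that the choice of expert affects $\mathcal B^\Lambda(x)$ by only $O(\sqrt T\ln T)$. The intrinsic loss is linear in $\Lambda$. For the games just mentioned it satisfies
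$$\mathcal B^\ell(x)=K(x)+O(\ln T),\qquad \mathcal B^\Lambda(x)\le\mathcal K^\Lambda(x)+O(1).\tag{4}$$
The next theorem describes it without reference to oracles.

**Theorem 9.** *Let $\lambda$ be stationary, smooth and normalized, and let $\varepsilon$ be rational with $0<|\varepsilon|\le1/40$. For all $x$ of length $T\ge2$,*
$$-O(\ln T)\le\mathcal K^{\ell+\varepsilon\lambda}(x)-K(x)-\varepsilon\mathcal B^\lambda(x)\le C\varepsilon^2T\ln\frac1{|\varepsilon|}+O(\ln T).$$
*The constant $C$ does not depend on $\lambda$ or $\varepsilon$; the terms $O(\ln T)$ may.*

**Corollary 10.** *Suppose $\widetilde{\mathcal B}^\Lambda(x)$ is linear in $\Lambda$ and satisfies (4) with error terms $o(T)$. Then $\widetilde{\mathcal B}^\lambda(x)=\mathcal B^\lambda(x)+o(T)$ for every stationary smooth $\lambda$.*

So the intrinsic loss is the only linear extension of Kolmogorov complexity that does not exceed predictive complexity. It is nevertheless different from predictive complexity.

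**Theorem 11.** *Let $\lambda$ be stationary, smooth and normalized, with $H$ not affine. There are $\zeta$ and $c>0$ such that, for every $\varepsilon$ as in Theorem 9,*
$$\mathcal K^{\ell+\varepsilon\lambda}(\zeta^T)\ge K(\zeta^T)+\varepsilon\mathcal B^\lambda(\zeta^T)+c\varepsilon^2T-o(T).$$
*If $\lambda$ is proper, then also*
$$\mathcal K^\lambda(\zeta^T)\ge\mathcal B^\lambda(\zeta^T)+cT-o(T).$$

The first inequality shows that Theorem 9 is sharp up to the factor $\ln(1/|\varepsilon|)$. Used with $\varepsilon$ and $-\varepsilon$, it also shows that predictive complexity is not additive in the loss function. By the second, there are sequences on which every good expert beats $\mathcal K^{\mathrm{Brier}}$ by a linear amount.

Finally, consider the odd and even bits again. The log-losses of a good expert on the odd and on the even trials add up to $K(\zeta^T)+o(T)$. By (3), each summand is independent of the expert, up to $o(T)$. Kolmogorov complexity therefore has a canonical additive decomposition on every sequence, although the on-line complexities do not provide it.

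## 7. Proofs

### 7.1. Preliminaries

We begin with four standard devices.

**Fixed horizons.** Suppose the functions $\nu_{T,j}\ge0$ on $\{0,1\}^T$ have sum at most 1 and are lower semicomputable from $A$, uniformly in $T,j\ge1$. Universality gives
$$M^A(x)\ge c\,(Tj)^{-2}\nu_{T,j}(x).\tag{5}$$

**Conditioning.** Let $0=M_0\le M_1\le\dots$ be a computable sequence of rational semimeasures tending to $M$. Put
$$q_{y,j}(w)=\sup\{2^jM_s(yw):2^jM_s(y)\le1\}.$$
These are uniformly lower semicomputable semimeasures. For $j(y)=\lfloor-\log_2M(y)\rfloor\le|y|+O(1)$ we have
$$q_{y,j(y)}(w)\ge\frac{M(yw)}{2M(y)}.\tag{6}$$

**A test.** Suppose one program computes a strategy $P_A$ from every oracle $A$. Let $U_j^A$ be the set of infinite sequences having a prefix $y$ with $M^A(y)>2^jP_A(y)$. Then $P_A(U^A_j)\le2^{-j}$. Hence the uniformly lower semicomputable function
$$u^A=\sum_{j\ge1}\frac{2^j}{j(j+1)}\mathbf 1_{U_j^A}\tag{7}$$
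satisfies $\int u^A\,dP_A\le1$.

**Divergences.** Let $\Lambda$ have the form (1). This includes $\ell$, for which $H$ is the Shannon entropy $h$. Write $\mathbb E_q$ for expectation over an outcome that equals 1 with probability $q$, and put
$$D(q,p)=\mathbb E_q\Lambda(\cdot,p)-H(q)=H(p)+(q-p)H'(p)-H(q).$$
For $\ell$ this is the Kullback–Leibler divergence $\mathrm{kl}(q,p)$. A normalized smooth $\lambda$ is 1-Lipschitz in $\gamma$, and by Pinsker's inequality its divergence satisfies
$$|D(q,p)|\le\tfrac12(q-p)^2\le\tfrac14\mathrm{kl}(q,p).\tag{8}$$
Consequently, for $\Lambda=\ell+\varepsilon\lambda$ with $|\varepsilon|\le1$,
$$\tfrac12\mathrm{kl}\le D\le2\,\mathrm{kl}.\tag{9}$$

Whenever $0\le D\le2\,\mathrm{kl}$, the formula $\ln\mathbb E_pe^f=\max_q(\mathbb E_qf-\mathrm{kl}(q,p))$ gives
$$\mathbb E_p\exp\tfrac12\bigl(\Lambda(\cdot,p)-\Lambda(\cdot,\gamma)\bigr)\le1\qquad\text{for all }p,\gamma.$$
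So, for every strategy $S$ and loss superprocess $N$,
$$S(x)\exp\tfrac12\bigl(\mathrm{Loss}^\Lambda_S(x)-N(x)\bigr)\quad\text{is a semimeasure},\tag{10}$$
its value being 0 where $S(x)=0$ (cf. [19]). Taking $N=\mathcal K^\Lambda$ and using universality proves the second part of (4). The first part follows from $-\ln S=K+d-\iota$.

Call $N:\{0,1\}^T\to\mathbb R$ a *$\Lambda$-majorant* if $N\ge\mathrm{Loss}^\Lambda_S$ on $\{0,1\}^T$ for some strategy $S$, computable or not.

**Lemma 12.** *Let $\Lambda=\ell+\varepsilon\lambda$, with $\lambda$ normalized and $|\varepsilon|\le1$. The following are equivalent:*

*(a) $N$ is a $\Lambda$-majorant;*

*(b) $\mathbb E_W\exp\frac12(\mathrm{Loss}^\Lambda_W-N)\le1$ for every strategy $W$;*

*(c) $\mathbb E_WN\ge\mathbb E_W\mathrm{Loss}_W^\Lambda$ for every strategy $W$.*

**Proof.** By (10), (a) implies (b). By Jensen's inequality, (b) implies (c). Assume (c), and extend $N$ to shorter sequences by
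$$N(y)=\min_p\bigl((1-p)N(y0)+pN(y1)-h(p)-\varepsilon H_y(p)\bigr).\tag{11}$$
Since $h$ has infinite slope at 0 and 1, the minimum is attained at an interior point, which we call $S(1|y)$. The first-order condition gives $N(y\omega)=N(y)+\Lambda_y(\omega,S(1|y))$. Thus $N=N(\square)+\mathrm{Loss}_S^\Lambda$, and (c) with $W=S$ shows that $N(\square)\ge0$. □

### 7.2. Proof of Theorem 3

Split an oracle $A$ into infinite columns indexed by the finite sequences $y$. Let $P_A(1|y)$ be the number whose binary expansion is column $y$. Every strategy has the form $P_A$.

The function $x\mapsto\int_{\xi\sqsupseteq x}u^A(\xi)\,dP_A$ is a uniformly lower semicomputable semimeasure. So if some $y\sqsubseteq x$ has $M^A(y)>2^jP_A(y)$, then $M^A(x)\ge c\,2^jP_A(x)/(j(j+1))$. Hence there is a constant $c_1$ such that $M^A(x)\le P_A(x)$ implies that $A$ belongs to
$$\mathcal A(x)=\{A: M^A(y)\le c_1P_A(y)\text{ for all }y\sqsubseteq x\}.$$

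Fix $T$. For $|x|=T$, let $C_x$ be the set of distributions on $\{0,1\}^T$ induced by those $P_A$ for which $M^A(x)\le P_A(x)$. It is a continuous image of a compact set, hence closed. Since $\sum_xM^A(x)\le1$, every distribution belongs to $C_x$ for some $x$ in its support. This is the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma, which yields a distribution $W\in\bigcap_xC_x$. It follows that, for $|y|\le T$, the set $\mathcal A(y)$ is non-empty and
$$\nu(y):=\min_{A\in\mathcal A(y)}M^A(y)\le c_1W(y).$$

The sets $\mathcal A(y)$ are uniformly effectively closed, so $\nu$ is lower semicomputable by compactness. As $T$ was arbitrary, $\nu$ sums to at most $c_1$ over any finite prefix-free set. The supremum of $c_1^{-1}\sum_{z\in F}\nu(z)$ over the finite prefix-free sets $F$ of extensions of $y$ is therefore a lower semicomputable semimeasure in $y$. Hence $\nu\le c_2M$. In other words, for every $x$ there is $A\in\mathcal A(x)$ with $M^A(x)\le c_2M(x)$.

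Next we pass to prefixes. For each $t$ and $j$, consider the semimeasure that equals $M^A$ on sequences shorter than $t$ and equals $M^A(y)q_{y,j}(w)$ on $yw$ with $|y|=t$. Mixing over $t$ and $j$ and using (6), we obtain
$$M^A(x)\ge c\,(|y|+1)^{-4}M^A(y)\frac{M(x)}{M(y)}\qquad(y\sqsubseteq x).$$
So there is a constant $c_3$ such that, for every $T$, some $A\in\mathcal A(\zeta^T)$ satisfies
$$M^A(y)\le c_3(|y|+1)^4M(y)\qquad\text{for all }y\sqsubseteq\zeta^T.$$
The sets of such $A$ are closed and decrease with $T$. Any $A$ in their intersection gives an ideal expert $(A,P_A)$. □

### 7.3. A maximal inequality

The next lemma uses Gordin's martingale approximation [9], with discounting as in [14].

**Lemma 13.** *Let $\xi_1,\dots,\xi_l$ be adapted to a filtration $(\mathcal G_t)_{t=0}^l$, with $|\xi_t|\le2$. Suppose that $B\ge1$ and $\mathbb E(\xi_{a+1}+\dots+\xi_b\mid\mathcal G_a)\le B$ whenever $a<b$. Then, for $0<\theta\le1/8$,*
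$$\mathbb E\,e^{\theta(\xi_1+\dots+\xi_l)}\le\tfrac32e^{24\theta^2Bl}.$$

**Proof.** Put $g_a=\mathbb E\bigl(\sum_{t>a}(1-4\theta)^{t-a-1}\xi_t\mid\mathcal G_a\bigr)$, with $g_l=0$. Summation by parts expresses $g_a$ as a convex combination of the conditional expectations in the hypothesis, so $g_a\le B$. Also $|\theta g_a|\le\frac12$. Using $e^{\theta\xi_t}\le1+\theta\xi_t+4\theta^2$, we get
$$e^{\theta\xi_t}(1+\theta g_t)\le1+\theta\bigl(\xi_t+(1-4\theta)g_t\bigr)+\theta^2(4+\xi_t)g_t+6\theta^2.$$
Given $\mathcal G_{t-1}$, the right-hand side has expectation at most
$$1+\theta g_{t-1}+12\theta^2B\le(1+\theta g_{t-1})(1+24\theta^2B).$$
Iterating this bound proves the lemma. □

A positive function $Q$ on $\{0,1\}^l$ extends to shorter sequences by $Q(y)=Q(y0)+Q(y1)$. It defines the strategy $Q(1|y)=Q(y1)/Q(y)$.

The following lemma is the core of the paper. As $Q$ grows, its predictions may change greatly. Yet one fixed strategy reproduces its cumulative loss at all stages, outside a set of small mass.

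**Lemma 14.** *Let $n\ge5$ and $1\le l\le n$. Let $e^{-n}\le Q_0\le\dots\le Q_m$ be functions on $\{0,1\}^l$ with $Q_m(\square)\le1$. There is a strategy $S$ with $Q_m\le2n^5S$ such that, for every normalized smooth $\lambda$ and $0<|\theta|\le1/(8\sqrt n)$,*
$$\sum_{x\in\{0,1\}^l}\max_s\,Q_s(x)\exp\theta\bigl(\mathrm{Loss}^\lambda_{Q_s}(x)-\mathrm{Loss}^\lambda_S(x)\bigr)\le n^8.$$

**Proof.** By inserting intermediate functions, we may assume $Q_s\le e^{1/n}Q_{s-1}$. The strategy $S$ will not depend on $\lambda$, so, replacing $\lambda$ by $-\lambda$ if necessary, we may assume $\theta>0$.

*Step 1: cells.* A *cell* of $y$ is a maximal interval of stages $s$ on which all the integers $\lfloor n\ln Q_s(z)\rfloor$, $z\sqsubseteq y$, are constant. Each of these integers changes at most $n^2$ times, so $y$ has at most $n^4$ cells. The cells of $y\omega$ refine those of $y$. Within a cell of $y\omega$, both $Q_s(y)$ and $Q_s(y\omega)$ grow by a factor of at most $e^{1/n}$. Hence $Q_s(1|y)$ varies there by at most $1/n$.

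We add a little mass at the start of each cell. For $|x|=l$, put $R_{-1}(x)=0$ and
$$R_s(x)=Q_s(x)+n^{-5}\sum_{r\le s,\ r\text{ begins a cell of }x}Q_r(x).$$
Then $R_s$ increases with $s$, and $Q_s\le R_s\le e^{1/n}Q_s$.

For a cell $I=\{r,\dots,r'\}$ of $y$, let $\delta_{y,I}$ be the restriction of $R_{r'}-R_{r-1}$ to the extensions of $y$. The stage $r$ begins a cell of every such extension. So $\delta_{y,I}$ is positive, and
$$\delta_{y,I}(y)\ge n^{-5}Q_r(y)\ge\frac{R_{r'}(y)}{2n^5}.\tag{12}$$

*Step 2: the strategy.* We merge the $\delta_{y,I}$, $|y|<l$, as specialists in the sense of [8]. At $z\sqsupseteq y$, give the pair $(y,I)$ the weight $\delta_{y,I}(z|y)/S(z|y)$. Define $S(1|z)$ recursively as the weighted mean of the predictions $\delta_{y,I}(1|z)$ over all pairs with $y\sqsubseteq z$.

Passing from $z$ to $z\omega$ preserves the total weight of these pairs. Each level adds at most $n^4$ new pairs, each of weight 1. Therefore
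$$\delta_{y,I}(z|y)\le n^5S(z|y).\tag{13}$$
Summing over the cells of $\square$ gives $Q_m\le R_m\le n^5R_m(\square)S\le2n^5S$.

*Step 3: a random element of mass.* Choose a pair $(X,\tau)$ with probabilities
$$\Pr(X=x,\tau=s)=\frac{R_s(x)-R_{s-1}(x)}{R_m(\square)}.$$
Let $\tau_t$ be the first stage of the cell of $X^t$ that contains $\tau$. Let $\mathcal G_t$ be generated by $(X^t,\tau_t)$. This is a filtration because the cells are nested. Omitting the subscript $X^{t-1}$ of $\lambda$, put
$$p_t=Q_{\tau_t}(1|X^{t-1}),\qquad \xi_t=\lambda(X_t,p_t)-\lambda\bigl(X_t,S(1|X^{t-1})\bigr).$$
Then $\xi_t$ is $\mathcal G_t$-measurable and $|\xi_t|\le2$. We claim that
$$\mathbb E(\xi_{a+1}+\dots+\xi_b\mid\mathcal G_a)\le5\ln n\qquad(a<b).\tag{14}$$

Condition on $X^a=y$ and $\tau\in I$, where $I=\{r,\dots,r'\}$ is a cell of $y$. Write $U=R_{r-1}$, $V=R_{r'}$ and $\delta=\delta_{y,I}$. Define
$$F(R)=\sum_{z\sqsupseteq y,\ |z|<b}R(z)H_z\bigl(R(1|z)\bigr),\qquad F(0)=0.$$
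By (1), for $x\sqsupseteq y$,
$$\frac{\partial F}{\partial R(x)}=\sum_{t=a+1}^b\lambda\bigl(x_t,R(1|x^{t-1})\bigr).$$
On the segment from $R_{s-1}$ to $R_s$, the predictions of $R$ are within $2/n$ of those of $Q_s$. (For $s=0$ they coincide with those of $R_0$.) They are therefore within $3/n$ of the values taken by $p_t$ when $(X,\tau)=(x,s)$. Integrating the gradient along these segments for $s\in I$ gives
$$\mathbb E\Bigl(\sum_{t=a+1}^b\lambda(X_t,p_t)\Bigm|y,I\Bigr)\le\frac{F(V)-F(U)}{\delta(y)}+3.\tag{15}$$

Since $V=U+\delta$, the contribution of $z$ to $F(V)-F(U)-F(\delta)$ equals
$$U(z)\,D\bigl(U(1|z),V(1|z)\bigr)+\delta(z)\,D\bigl(\delta(1|z),V(1|z)\bigr),$$
with the first term absent if $U=0$. Apply (8) and the chain rule for relative entropy, then $U,\delta\le V$, and finally (12):
$$\begin{aligned}F(V)-F(U)-F(\delta)&\le\frac14\Bigl(U(y)\ln\frac{V(y)}{U(y)}+\delta(y)\ln\frac{V(y)}{\delta(y)}\Bigr)\\&\le\frac{\delta(y)}4\bigl(1+\ln(2n^5)\bigr).\end{aligned}\tag{16}$$

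The conditional law of $X$ is $\delta(\cdot|y)$. So (8), the chain rule and (13) give
$$\mathbb E\Bigl(\sum_{t=a+1}^b\lambda\bigl(X_t,S(1|X^{t-1})\bigr)\Bigm|y,I\Bigr)\ge\frac{F(\delta)}{\delta(y)}-\frac54\ln n.\tag{17}$$
Together, (15)–(17) bound the left-hand side of (14) by $3.5+2.5\ln n\le5\ln n$.

*Step 4: conclusion.* By Lemma 13, $\mathbb E\exp(\theta\sum_t\xi_t)\le\frac32n^2$. For each $x$, choose a maximizing stage $s$, and let $I$ be the cell of $x$ containing it. The event $\{X=x,\tau\in I\}$ has probability at least
$$n^{-5}e^{-2/n}Q_s(x)\ge\frac{Q_s(x)}{2n^5}.$$
On this event, $\sum_t\xi_t\ge\mathrm{Loss}^\lambda_{Q_s}(x)-\mathrm{Loss}^\lambda_S(x)-1$. These events are disjoint, so the sum in the lemma is at most $2n^5e^\theta\cdot\frac32n^2\le n^8$. □

### 7.4. Splitting Kolmogorov complexity

**Proposition 15.** *Let $\lambda$ be smooth and normalized, let $\varepsilon\in(0,1/40]$ be rational, and put $\Lambda^\pm=\ell\pm\varepsilon\lambda$. For every $T$ there are $\Lambda^\pm$-majorants $N^\pm$ on $\{0,1\}^T$, upper semicomputable uniformly in $T$ and $\varepsilon$, such that*
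$$N^+(x)+N^-(x)\le2K(x)+C(1+\varepsilon^2T)\ln(1/\varepsilon).$$
*Here $C$ depends only on $M$.*

**Proof.** Put $n=\lfloor(16\varepsilon)^{-2}\rfloor$, so that $n\ge5$ and $2\varepsilon\le1/(8\sqrt n)$. We first treat a block of $l\le n$ trials following a past $y$, with the loss function shifted by $y$.

Fix $j$. Let $q_s$ be the increasing approximations to $q_{y,j}$ on $\{0,1\}^l$, and put $Q_s=(q_s+2^{-l})/2$. Then $Q_s\ge e^{-n}$ and $Q_s(\square)\le1$. Define the upper semicomputable functions
$$N^\pm_{y,j}(w)=\inf_s\bigl(-\ln Q_s(w)\pm\varepsilon\,\mathrm{Loss}^\lambda_{Q_s}(w)\bigr)+7\ln n.$$
Using the same $s$ in both infima gives
$$N^+_{y,j}(w)+N^-_{y,j}(w)\le-2\ln\bigl(q_{y,j}(w)/2\bigr)+14\ln n.\tag{18}$$

We check that these functions are majorants. Condition (c) of Lemma 12 passes to limits, so we may restrict the infimum to $s\le m$. Take $S$ from Lemma 14 and put
$$Z=\mathrm{Loss}_S^{\Lambda^\pm}-N^\pm_{y,j}+7\ln n.$$
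Then
$$\mathbb E_Se^{2Z}=\sum_w\max_s\frac{Q_s(w)^2}{S(w)}\exp\bigl(\mp2\varepsilon(\mathrm{Loss}^\lambda_{Q_s}(w)-\mathrm{Loss}^\lambda_S(w))\bigr)\le2n^{13}\le n^{14}.$$
For any strategy $W$, the variational formula for relative entropy now gives
$$\mathbb E_WZ\le\tfrac12\mathrm{KL}(W\|S)+7\ln n.$$
On the other hand, (9) and the chain rule give
$$\mathbb E_W\bigl(\mathrm{Loss}_S^{\Lambda^\pm}-\mathrm{Loss}_W^{\Lambda^\pm}\bigr)\ge\tfrac12\mathrm{KL}(W\|S).$$
Subtracting the first inequality from the second yields (c).

Now cut $x$ into $J=\lceil T/n\rceil$ blocks $w_1,\dots,w_J$ of length $n$, the last possibly shorter. Put $y_i=w_1\dots w_{i-1}$. Give a sequence $\mathbf j$ of integers $0=j_0\le j_1\le\dots\le j_J$ the weight
$$\pi(\mathbf j)=\prod_{i=1}^J\frac1{(j_i-j_{i-1}+1)(j_i-j_{i-1}+2)}.$$
These weights sum to 1. Define
$$N^\pm(x)=\inf_{\mathbf j}\Bigl(\sum_{i=1}^JN^\pm_{y_i,j_i}(w_i)-2\ln\pi(\mathbf j)\Bigr).$$
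For fixed $\mathbf j$, the sum over $i$ is a majorant, by concatenation of strategies. Hence $N^\pm$ satisfies condition (b) of Lemma 12. It is clearly upper semicomputable, uniformly in $T$ and $\varepsilon$.

Finally, take $j_i=j(y_i)$. Since $j_J\le T+O(1)$, concavity of the logarithm gives $-\ln\pi(\mathbf j)=O(J\ln n)$. By (6), the bounds (18) telescope to $2K(x)+O(J\ln n)$, which is the required estimate. □

### 7.5. Proof of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Normalize $\lambda$. Let $\varepsilon=1/j$, where
$$j=40\Bigl\lceil\sqrt{(T/k)\ln(2T/k)}\Bigr\rceil,$$
and take $N^\pm$ from Proposition 15. For an expert $(A,S)$, the function
$$S\exp\tfrac12\bigl(\mathrm{Loss}^{\Lambda^\pm}_S-N^\pm\bigr)=\sqrt S\,\exp\tfrac12\bigl(\pm\varepsilon\,\mathrm{Loss}_S^\lambda-N^\pm\bigr)$$
is lower semicomputable from $A$, uniformly in $T$ and $j$. By Lemma 12, its sum over $\{0,1\}^T$ is at most 1. So (5) gives
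$$-\ln S(x)\pm\varepsilon\,\mathrm{Loss}^\lambda_S(x)\le N^\pm(x)+2d(x)+O(\ln T).$$
Since $-\ln S=K+d-\iota$, this reads
$$\pm\varepsilon\,\mathrm{Loss}^\lambda_S(x)\le N^\pm(x)-K(x)+d(x)+\iota(x)+O(\ln T).$$
The functions $N^\pm$ do not depend on the oracle. Take the upper sign for one expert and the lower sign for the other, and add:
$$\varepsilon\,\bigl|\mathrm{Loss}^\lambda_{S_1}(x)-\mathrm{Loss}^\lambda_{S_2}(x)\bigr|=O\bigl(\varepsilon^2T\ln(1/\varepsilon)+k\bigr).$$
Substituting the value of $\varepsilon$ finishes the proof. □

**Proof of Corollary 5.** Fix a good expert and a polynomial $H$ with rational coefficients. Let $f_t$ be $\sigma(\zeta^{t-1})$ times either $(\omega_t-\gamma_t)H'(\gamma_t)$ or $\ell(\omega_t,\gamma_t)-h(\gamma_t)$.

Under her prediction, $f_t$ has mean zero and $f_t^2e^{|f_t|/2}$ has bounded mean. Hence, for a suitable $C$ and every rational $|\theta|\le\frac12$, multiplying $S$ by $\exp\sum_t(\theta f_t-C\theta^2)$ produces an $A$-computable semimeasure. By universality,
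$$\theta\sum_{t\le T}f_t\le d(\zeta^T)+C\theta^2T+O(1).$$
Letting $\theta$ tend to 0 from both sides shows that $\sum_{t\le T}f_t=o(T)$.

Apply Theorem 4 with $H_y=\sigma(y)H$. Together with the first choice of $f_t$, this proves (2) for our polynomials. Uniform approximation extends (2) to all continuous $H$. The second choice of $f_t$ reduces (3) to (2) with $H=h$. □

### 7.6. Proof of Theorem 9 and Corollary 10

The lower bound in Theorem 9 follows from (4) and linearity.

For the upper bound, apply Proposition 15 with $|\varepsilon|$. Extend each $N^\pm$ to sequences shorter than $T$ by (11), and to longer ones by adding the losses of the prediction $\frac12$. Since (11) is monotone and computable, we obtain uniformly upper semicomputable loss superprocesses $N_T^\pm$. As in the Aggregating Algorithm, their mixture
$$-2\ln\sum_{T\ge1}\frac{e^{-N_T^\pm/2}}{T(T+1)}$$
is again an upper semicomputable loss superprocess: its increments satisfy condition (b) of Lemma 12 for a single trial. Therefore
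$$\mathcal K^{\ell+\varepsilon\lambda}(x)+\mathcal K^{\ell-\varepsilon\lambda}(x)\le2K(x)+C\varepsilon^2T\ln(1/|\varepsilon|)+O(\ln T).$$
Subtracting the lower bound for $-\varepsilon$ gives the upper bound for $\varepsilon$.

For Corollary 10, normalize $\lambda$. The hypotheses and Theorem 9 give
$$\varepsilon\bigl(\widetilde{\mathcal B}^\lambda(x)-\mathcal B^\lambda(x)\bigr)\le C\varepsilon^2T\ln(1/|\varepsilon|)+o(T).$$
It remains to let $\varepsilon$ tend to 0 from both sides. □

### 7.7. Proof of Theorems 7 and 11

We use blocks of two trials whose type is revealed by a partial computable function unless the outcome is 00. This device is Bauwens's [2]. We combine it with a leftmost-random-sequence construction, as in [10], and average over the unrevealed types.

Fix two strategies for two trials, called types 0 and 1. They must have rational predictions and give the block 00 the same probability $\rho>0$. View an oracle $A$ as an assignment of a type to every sequence of even length. Let $P_A$ follow type $A(y)$ in the block after $y$, and let $u^A$ be the test (7).

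Order infinite sequences lexicographically, and put
$$E(\xi)=\{y:|y|\text{ is even and }y01000\ldots\le\xi\}.$$
An even-length prefix of $\xi$ belongs to $E(\xi)$ exactly when the next block of $\xi$ is not 00. Since both types give 00 the same probability, we have the following fact.

$(*)$ If $|z|$ is even and $z000\ldots\le\xi$, then $P_A(z)$ depends only on the values $A(y)$ with $y\in E(\xi)$ and $|y|<|z|$.

**Lemma 16.** *There are $\zeta$ and a partial computable assignment $\varphi$ of types, with domain $E(\zeta)$, such that $\mathbb E\,u^A(\zeta)\le2$ when $A$ extends $\varphi$ by independent fair coin tosses.*

**Proof.** Write $u^A(\xi)=\sup_su_s^A(\xi)$. Here the $u_s$ are uniformly computable, rational-valued, non-negative and increasing in $s$, and $u_s^A(\xi)$ depends only on $\xi^{2s}$ and on the $A(y)$ with $|y|<2s$.

At stage $s$ we have a sequence $\zeta_s$ that is zero beyond position $2s$, and an assignment $\varphi_s$ on $\{y\in E(\zeta_s):|y|<2s\}$. Let $\mathbb E_s$ denote the average over extensions $A$ of $\varphi_s$. Starting from $\zeta_0=000\dots$, we maintain
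$$\mathbb E_s\int_{\xi<\zeta_s}\bigl(u_s^A(\xi)-2\bigr)\,dP_A\ge0.\tag{19}$$

Look for the shortest even-length prefix $z$ of $\zeta_s^{2s}$ such that $\mathbb E_s\min_{\xi\sqsupseteq z}u^A_s(\xi)>2$. If there is none, put $\zeta_{s+1}=\zeta_s$.

Otherwise, let $G=\{\xi\sqsupseteq z:\xi\ge\zeta_s\}$. The number $P_A(G)$ is $P_A(z)$ minus the probabilities of those extensions of $z$ of length $2s$ that precede $\zeta_s^{2s}$. By $(*)$, it is the same for all $A$ extending $\varphi_s$. So (19) remains true when $G$ is added to the domain of integration. The enlarged domain is not the whole space, because $\int u^A\,dP_A\le1$. It therefore equals $\{\xi<\zeta_{s+1}\}$, where $\zeta_{s+1}$ is the successor of $z$ followed by zeros.

In either case, replace $u_s$ by $u_{s+1}$, which cannot decrease the integral. Then assign the finitely many newly required types so that the conditional average stays non-negative. This defines $\varphi_{s+1}$. Every step is a finite computation with rationals.

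The $\zeta_s$ increase to a limit $\zeta$, and $\varphi=\bigcup_s\varphi_s$ has domain $E(\zeta)$. Suppose $\mathbb E\,u^A(\zeta)>2$. Then $\mathbb E\,u_r^A(\zeta)>2$ for some $r$. For large $s$, we have $\zeta_s^{2r}=\zeta^{2r}$, and $\varphi_s$ coincides with $\varphi$ on sequences shorter than $2r$. The search at such a stage finds a prefix of $\zeta^{2r}$. This gives $\zeta_{s+1}>\zeta$, a contradiction. □

**Lemma 17.** *For almost every extension $A$ of $\varphi$, the expert $(A,P_A)$ has bounded $d$ and $\iota$ along $\zeta$. The blocks 00 have limiting frequency $\rho$ in $\zeta$.*

**Proof.** Almost surely $u^A(\zeta)<\infty$, so the deficiency is bounded. Under $P_A$, the indicators of the blocks 00 are independent with mean $\rho$. Since $\zeta$ is random, they have frequency $\rho$.

For $z$ of even length, let $P(z)$ be the common value of $P_A(z)$ if $\varphi$ is defined at the start of every block of $z$ other than 00. Otherwise let $P(z)=0$. Extended to odd lengths by summation, $P$ is a lower semicomputable semimeasure. Hence, for even $T$,
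$$M(\zeta^T)\ge cP(\zeta^T)=cP_A(\zeta^T)\ge c'M^A(\zeta^T).$$
Odd $T$ follow by monotonicity, because the positive block probabilities are bounded away from zero. □

We also need types that a given stationary smooth $\lambda$ can tell apart. For rational $a\in(0,1)$, let type 0 predict 0 and then $1-a^2$. Let type 1 predict $1-a$ twice. Both give 00 the probability $a^2$. Their $\lambda$-losses on 00 differ by
$$\Delta=g(a^2)-2g(a),\qquad\text{where } g(a)=\lambda(0,1-a)-\lambda(0,0).\tag{20}$$
If $\Delta=0$ for all rational $a$, then $g(a^{2^i})=2^ig(a)$ for all $i$. Since $g$ is bounded and continuous, it vanishes. Then $H(\gamma)-\gamma H'(\gamma)$ is constant, so $H$ is affine. For non-affine $H$ we can therefore choose $a$ with $\Delta\ne0$.

**Proof of Theorem 7.** Let $A$ be a random extension of $\varphi$, and let $A'$ be obtained by reversing all the coin tosses. Almost surely both give ideal experts with bounded information. Along $\zeta$, they use opposite types in the blocks 00 and the same type in all other blocks.

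For (a), let type 0 predict $0,\frac12$ and type 1 predict $\frac12,0$. Here $\rho=\frac12$, and the predictions differ by $\frac12$ at both trials of every block 00.

For (b), take the types in (20) with $\Delta\ne0$ for the Brier game. The difference of the losses is a symmetric random walk making one step $\pm\Delta$ per block 00. The classical law of the iterated logarithm applies. □

**Proof of Theorem 11.** Take the types in (20) with $\Delta\ne0$. Since losses are bounded below, it suffices to consider even $T$.

The ratio $M^A(\zeta^T)/P_A(\zeta^T)$ is at most $e^{O(T)}$. By (7), it is therefore at most $O(T^2)(1+u^A(\zeta))$. Let $\Lambda=\ell+\varepsilon\lambda$, or let $\Lambda=\lambda$ if $\lambda$ is proper. By (10), universality and Lemma 16,
$$\mathbb E\exp\tfrac12\bigl(\mathrm{Loss}^\Lambda_{P_A}(\zeta^T)-\mathcal K^\Lambda(\zeta^T)\bigr)=O(T^2).$$

The loss in this formula equals its mean plus one independent symmetric term $\pm\Delta_\Lambda/2$ for each block 00. Here $\Delta_\lambda=\Delta$ and $\Delta_{\ell+\varepsilon\lambda}=\varepsilon\Delta$. There are $\rho T/2+o(T)$ such blocks, so
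$$\mathcal K^\Lambda(\zeta^T)\ge\mathbb E\,\mathrm{Loss}_{P_A}^\Lambda(\zeta^T)+\rho T\ln\cosh(\Delta_\Lambda/4)-o(T).$$
By Lemma 17, the mean log-loss is $K(\zeta^T)+O(1)$. By the strong law of large numbers for the coin tosses and Theorem 4, the mean $\lambda$-loss is $\mathcal B^\lambda(\zeta^T)+o(T)$. Both inequalities of the theorem follow. □

## 8. Further research

We have measured an oracle's information by the log-loss it saves. One could use the Brier loss it saves instead. We do not know whether the resulting theorem of agreement holds, or whether predictive complexity is differentiable at the Brier game. Lemma 14 uses the linear structure of measures, which is special to the log-loss game.

We also do not know whether the factor $\ln(1/|\varepsilon|)$ in Theorem 9 is needed. Finally, our results concern binary outcomes. For the Brier game with outcomes in $[0,1]$, even the right definition of an expert without advance knowledge is unclear.
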